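# Joint Membership Inference Attacks: The Exact FDR–Power Frontier and the Role of Pool Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference attacks (MIAs) on a pool of candidate records usually score the records one at a time and then correct for multiplicity. However, all the scores come from one fitted model, so each record carries information about the membership of the others. We determine exactly how much. For strongly convex empirical risk minimization with Gaussian covariates in the proportional regime, we compute the limiting optimal trade-off between false discovery rate (FDR) and power over all attacks. The result covers ridge and logistic regression, correlated covariates and objective perturbation. The frontier is given by a scalar variational formula, apart from at most countably many values of the fraction of the training set that the pool covers. A message passing attack controls the FDR asymptotically and attains the frontier in an explicit region. For ridge regression, no penalty drives the optimal power to zero. The power tends to one as coverage becomes complete, uniformly in the penalty, and at small aspect ratios it does so through an all-or-nothing jump.

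## 1 Introduction

A membership inference attack asks whether a record was used to train a released model [24, 8]. An auditor or adversary typically holds many records and wants a list of members that contains few mistakes. Hong, Lee and Ahn [15] treat this as a multiple-testing problem. For ridge regression, they compute a local FDR from each record's residual and derive the limiting power of thresholding it. That power vanishes above a critical penalty, and they suggest that a model builder could use the penalty to defeat any FDR-controlled attack.

Two basic questions remain. First, their exact FDR guarantee assumes that the other records' statistics add nothing to what a record's own statistic says about its membership. What is the true local FDR without this assumption? Second, the failure of one attack does not show that a model is safe. What is the greatest power that any attack can have at a given FDR?

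Both answers come from the stationarity equation of training, which says that the members' gradients sum to a known vector. To an attack on one record, the other gradients are noise. An attacker who holds those records can guess their membership and subtract part of the noise, which in turn improves the guesses. We solve this feedback problem in the limit. The whole pool is worth exactly one additional Gaussian observation per record, and the strength of that observation maximizes an explicit function of one variable.

**Contributions.**

- We reduce joint membership inference to a negatively spiked Wishart model with side information (Proposition 5).
- We find the limiting distribution of the exact local FDRs and the optimal FDR–power frontier, with a converse that holds for every attack (Theorem 7).
- We give an attack that costs $O(Np)$ per iteration for $N$ candidates in dimension $p$, and we determine its limiting FDR and power (Theorem 9).
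- For ridge regression, we show that the collapse of power in [15] does not occur for optimal attacks, and we prove a discontinuous transition in the coverage (Corollaries 10 and 11).

All proofs are in Appendix A.

### 1.1 Related work

**Membership inference attacks.** FDR control for per-record scores is studied in [15, 27, 22]. Optimality conditions are an established tool for reconstruction [16, 3]. The closest attack to ours is ImpMIA [13], which fits the KKT equations over a candidate pool and is found empirically to benefit from high coverage. Interference between records also limits one-run privacy audits [17]. To our knowledge, the optimal joint attack on a trained model of the kind considered here has not been characterized.

**Regularization and leakage.** Tan et al. [26] and Dorseuil et al. [11] analyze single-record attacks on linear models. The former show that ridge regularization can increase vulnerability. The law that we obtain for a single member is the familiar proximal law of high-dimensional M-estimation [12]. Our density calculation follows the Kac–Rice approach of [18, 2], but keeps track of all coordinates of all records.

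**Multiple testing and high-dimensional inference.** For independent statistics, the optimal rules and frontiers are due to Sun and Cai [25] and Nie and Wu [21]. Ahn, Lin and Mei [1] obtain a frontier for variable selection by a replica calculation. Our variational formula has the same form as that of random linear estimation [23, 5]. Those theorems do not apply directly here, because the gradients depend on the unknown training set through the fitted model. We use ideas from adaptive interpolation [6], Hamilton–Jacobi equations [20], perturbation by sparse side information [19] and approximate message passing [10, 7]. Negatively spiked Wishart models appear in [4].

## 2 Setup and performance criteria

### 2.1 Membership inference on a pool

Records $(x_j,y_j)$ are i.i.d. with $x_j\sim\mathcal N(0,I_p)$. The label $y_j\in\mathbb R$ is drawn from a fixed kernel of $g_j=e_1^\top x_j$, where $e_1$ is a unit vector. The pool consists of $N$ records with independent membership indicators $M_i\sim\mathrm{Bernoulli}(\pi_1)$, where $\pi_1=1-\pi_0\in(0,1)$.

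The training set $I_{\rm tr}$ consists of the members and of $N_{\rm hid}$ further *hidden* records. Its expected size is $n=\pi_1N+N_{\rm hid}$. We let $N\to\infty$ with
$$p/n\to\gamma\in(0,\infty),\qquad \pi_1N/n\to\omega\in(0,1],\qquad p/N\to\delta=\gamma\pi_1/\omega,$$
and call $\omega$ the *coverage*. The released model is
$$\hat\beta=\arg\min_b\ \sum_{j\in I_{\rm tr}}\ell(x_j^\top b,y_j)+n\mathcal R(b)-\nu\sqrt n\,x_0^\top b .$$
Here $x_0\sim\mathcal N(0,I_p)$ is independent and secret, and $\nu\ge0$ is the level of objective perturbation [9]. The attacker knows the law of the experiment and observes $D$, which consists of the pool and $\hat\beta$. When $N\ge p$, the predictions on the pool determine $\hat\beta$.

Primes denote derivatives of $\ell(t,y)$ in $t$. The letters $c,C$ denote positive constants independent of $N$.

**Assumption 1.**

1. *The label $y$ is sub-Gaussian, and the law of $(g,y)$ has a density with respect to the product of its marginals.*
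2. *We have $0<\ell''\le C$ and $\mathbb P(\ell'(0,y)\ne0)>0$. Also, $\ell''$ is $C$-Lipschitz in $t$ and $\ell'$ is $C$-Lipschitz in $y$.*
3. *The penalty $\mathcal R$ is twice continuously differentiable, $\nabla\mathcal R(0)=0$, and $cI\preceq\nabla^2\mathcal R\preceq CI$.*
4. *Either $\omega<1$ or $\nu>0$.*

The penalty need not be separable or rotation invariant. After whitening, the assumption therefore covers any covariance with eigenvalues in $[c,C]$. Part 4 says that something in the stationarity equation is unknown besides $M$. The setting of [15] is the endpoint $\omega=1$, $\nu=0$, and Corollary 10 describes the approach to it.

Put $r_j=-\ell'(x_j^\top\hat\beta,y_j)$ and $r_0=\nu\sqrt n$. The stationarity equation is
$$n\nabla\mathcal R(\hat\beta)=\sum_{j\in I_{\rm tr}\cup\{0\}}r_jx_j. \tag{1}$$
Apply Gram–Schmidt to $e_1,\hat\beta,\nabla\mathcal R(\hat\beta)$ and complete the result to an orthonormal basis $e_1,\dots,e_p$. Make any arbitrary choices measurably in $\hat\beta$. Define
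$$\hat m=e_1^\top\hat\beta,\qquad\hat\tau=e_2^\top\hat\beta,\qquad\hat\chi=e_3^\top\nabla\mathcal R(\hat\beta),\qquad\hat R^2=\frac1n\sum_{j\in I_{\rm tr}\cup\{0\}}r_j^2 .$$

**Assumption 2.** *$(\hat m,\hat\tau,\hat\chi,\hat R)$ converges in probability to a constant $(m,\tau,\chi,R)$.*

This only excludes sequences of problems that oscillate with $N$. By Lemma 13 it always holds along subsequences, and necessarily $\tau,R>0$.

### 2.2 Performance criteria

**Definition 3** (Error and power). *For an attack $\widehat M(D)\in\{0,1\}^N$, possibly randomized, let*
$$\mathrm{FDP}=\frac{\sum_i\widehat M_i(1-M_i)}{1\vee\sum_i\widehat M_i},\qquad \mathrm{TPP}=\frac{\sum_i\widehat M_iM_i}{1\vee\sum_iM_i}.$$
*Their expectations are the FDR and the true positive rate (TPR).*

**Definition 4** (Exact local FDR). *Let $\mathrm{lfdr}_i=\mathbb P(M_i=0\mid D)$. Given any scores, the step-up rule at level $q$ [25] declares the records with the $k$ smallest scores to be members, where $k$ is the largest number for which these scores average at most $q$. If there is no such $k$, it declares none.*

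## 3 Optimal membership inference via the exact local FDR

### 3.1 Reduction to a spiked model

Split each record into a summary and a remainder:
$$S_j=(y_j,g_j,z_j),\qquad z_j=(e_2^\top x_j,e_3^\top x_j),\qquad w_j=(e_k^\top x_j)_{k\ge4}.$$
Let $A$ be the $(p-3)\times N$ matrix whose columns are $w_i/\sqrt N$ for the pool records. Then $D$ is equivalent to $(\hat\beta,S_1,\dots,S_N,A)$.

Let $P_0$ be the law of $S=(y,g,z)$ in which $(y,g)$ has its population law and $z=(z_1,z_2)\sim\mathcal N(0,I_2)$ is independent of it. Put $r(S)=-\ell'(mg+\tau z_1,y)$. For $V\ge0$, let $\mu=(V/\tau,\chi/R^2)$ and
$$L_V(S)=\big(1+V\ell''(mg+\tau z_1,y)\big)\exp\big(r\,\mu^\top z-\tfrac12r^2\|\mu\|^2\big). \tag{2}$$
The map $z\mapsto z-r(S)\mu$ is a bijection whose Jacobian is the first factor in (2). Hence $L_VP_0$ is a probability law, under which $z-r\mu$ is standard Gaussian and independent of $(y,g)$. Choose $V$ so that
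$$\nu^2+\int r^2L_V\,dP_0=R^2. \tag{3}$$
Write $P_1=L_VP_0$, and write $\mathbb E_0,\mathbb E_1$ for expectations under $P_0,P_1$. Set
$$a(S)=\sqrt{\omega/\pi_1}\;r(S)/R,\qquad\rho=\pi_1\mathbb E_1a^2=\omega(1-\nu^2/R^2)\in(0,1),\qquad s^2=1-\rho .$$

The *reference law* $\mathbb P_\circ$ of $(M,D)$ is defined as follows.

- The pairs $(M_i,S_i)$ are i.i.d., with $M_i\sim\mathrm{Bernoulli}(\pi_1)$ and $S_i\sim P_{M_i}$.
- Given these pairs, put $v_i=M_ia(S_i)$. The rows of $\sqrt NA$ are i.i.d. with law
$$\mathcal N\Big(0,\ I_N-\frac{vv^\top}{Ns^2+\|v\|^2}\Big). \tag{4}$$
- The vector $\hat\beta$ is independent of everything else, with a law $\varpi_N$ constructed in the proof.

Call a sequence of events *rare* if, for some $c>0$, its $\mathbb P_\circ$-probability is eventually at most $e^{-cN}$.

**Proposition 5.** *Under Assumptions 1 and 2, equation (3) has a unique solution $V\ge0$. Every rare sequence of events has probability tending to zero under the true law of $(M,D)$.*

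Thus training leaves a variance deficit of relative size $\rho$ in the pool, along the direction $v$ that encodes membership. The loss and the penalty enter only through the laws $P_0,P_1$ and the function $a$.

### 3.2 The optimal frontier

Consider the one-record experiment
$$\mathsf M\sim\mathrm{Bernoulli}(\pi_1),\qquad S\sim P_{\mathsf M},\qquad\xi_\kappa=\sqrt\kappa\,\mathsf M\,a(S)+Z,$$
where $Z$ is an independent standard normal. Let $\theta_\kappa=\mathbb P(\mathsf M=1\mid S,\xi_\kappa)$. Since $a\neq0$ almost surely, $\theta_\kappa$ has a positive density on $(0,1)$ when $\kappa>0$. We write $H$ for entropy and $H_b$ for binary entropy, in nats.

**Definition 6** (Potential and frontier). *For $\kappa\ge0$, let*
$$\mathcal H(\kappa)=H(\mathsf M\mid S,\xi_\kappa)-\frac\delta2\,(x-1-\log x),\qquad x=(1-\rho)(1+\kappa/\delta).$$
*For $\kappa>0$ and $q\in(0,\pi_0)$, let $T_\kappa(q)=\mathbb P(\theta_\kappa>c_q\mid\mathsf M=1)$, where $c_q$ solves $\mathbb P(\mathsf M=0\mid\theta_\kappa>c_q)=q$. Extend $T_\kappa$ continuously by $T_\kappa(0)=0$ and $T_\kappa=1$ on $[\pi_0,1]$.*

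We now state the main result.

**Theorem 7.** *Under Assumptions 1 and 2, $N^{-1}H(M\mid D)\to\max_{\kappa\ge0}\mathcal H(\kappa)$. Suppose the maximizer $\kappa_\star$ is unique, and let $T=T_{\kappa_\star}$ and $q\in(0,\pi_0)$. Then:*

1. *The empirical distribution of $\mathrm{lfdr}_1,\dots,\mathrm{lfdr}_N$ converges weakly, in probability, to the law of $1-\theta_{\kappa_\star}$.*
2. *Every sequence of attacks satisfies $\mathrm{TPP}\le T(\mathrm{FDP})+o_P(1)$.*
3. *The step-up rule applied to the exact local FDRs has $\mathrm{FDR}\le q$ for every $N$, and $(\mathrm{FDP},\mathrm{TPP})\to(q,T(q))$ in probability.*
4. *The largest TPR among attacks with $\mathrm{FDR}\le q$ converges to $\overline T(q)$, where $\overline T$ is the least concave majorant of $T$.*

The majorant appears because a constraint on the expected FDP allows randomization between two levels, as in the independent case [21].

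The next proposition shows that the uniqueness condition is mild. Put $Q(\kappa)=\mathbb E[a^2\theta_\kappa^2]$.

**Proposition 8.** *We have*
$$2\mathcal H'(\kappa)=Q(\kappa)-\frac{\kappa}{\delta+\kappa}, \tag{5}$$
*and every maximizer satisfies $0<\kappa_\star/\delta<\rho/(1-\rho)$. If $\omega$ varies while $\pi_0$ and the training problem stay fixed, then $\kappa_\star/\delta$ is nondecreasing in $\omega$ and is unique except at countably many values. If*
$$4\gamma\omega\,\mathbb E_1[r^4]/R^4<27(1-\rho)^2, \tag{6}$$
*then $\mathcal H$ has only one stationary point.*

Since $\kappa_\star>0$, the unique most powerful test in the limiting experiment depends on $\xi_{\kappa_\star}$. Every test based on $S$ alone is therefore strictly less powerful at the same level. This includes the limiting residual statistic of [15]. As $\omega\to0$, the additional signal $\kappa_\star a^2=\gamma(\kappa_\star/\delta)r^2/R^2$ vanishes, and $S$ becomes sufficient.

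### 3.3 A message passing attack

Let $\mathrm{sig}(x)=1/(1+e^{-x})$ and fix a truncation level $B$. Starting from $\kappa_0=0$ and $o_0=0$, define
$$Q_k=\mathbb E\big[a^2\theta_{\kappa_k}^2\mathbb I(|a|\le B)+a^2\theta_0^2\,\mathbb I(|a|>B)\big],\qquad\kappa_{k+1}=\frac{\delta Q_k}{1-Q_k},$$
$$o_{k+1}=\frac{\mathbb E\big[a^2\theta_{\kappa_{k+1}}(1-\theta_{\kappa_{k+1}})\mathbb I(|a|\le B)\big]}{1-Q_k}.$$

**Algorithm 1** Joint local FDR MIA

**Input:** Data $D$, level $q$, truncation $B$, number of iterations $K\ge1$

**Output:** $\widehat M\in\{0,1\}^N$

1. Set $a_i=a(S_i)$, $\Lambda_i=\log(\pi_1L_V(S_i)/\pi_0)$, $\theta^0_i=\mathrm{sig}(\Lambda_i)$ and $w^{-1}=0$.
2. For $k=0,\dots,K-1$:
   - Set $\hat v_i^k=a_i\theta_i^k$ if $|a_i|\le B$, and $\hat v_i^k=a_i\theta^0_i$ otherwise.
   - Set $w^k=-A\hat v^k+o_kw^{k-1}$ and $u^{k+1}=A^\top w^k+\delta\hat v^k$.
   - Set $\theta_i^{k+1}=\mathrm{sig}\big(\Lambda_i+a_iu_i^{k+1}/(1-Q_k)-\kappa_{k+1}a_i^2/2\big)$.
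3. Apply the step-up rule at level $q$ to the scores $1-\theta^K_i$.

**Theorem 9.** *Under Assumptions 1 and 2, for $q\in(0,\pi_0)$, Algorithm 1 satisfies $(\mathrm{FDP},\mathrm{TPP})\to(q,T_{\kappa_K}(q))$ in probability. As $B\to\infty$ and then $K\to\infty$, $\kappa_K$ converges to the smallest stationary point $\kappa_{\rm alg}$ of $\mathcal H$. The algorithm therefore attains $T$ in this limit whenever $\kappa_{\rm alg}$ is the unique maximizer, in particular under (6).*

The FDR statement needs neither a sufficiency condition nor uniqueness of the maximizer.

## 4 Ridge regularization and asymptotic power

Take $y=x^\top\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2)$, where $\|\beta\|$ and $\sigma>0$ are fixed. Let $\ell=(y-t)^2/2$, $\mathcal R=\alpha\|b\|^2/2$ with $\alpha>0$, $\nu=0$ and $\omega<1$. Then $\rho=\omega$, and the penalty in the notation of [15] is $\lambda=\alpha n$. The limiting leverage $h\in(0,\min(1,\gamma))$ solves
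$$h+\frac{\alpha h}{1-h}=\gamma.$$
For a maximizer $\kappa_\star$, write $T=T_{\kappa_\star}$ and define the effective aspect ratio $\gamma_\star=\gamma(1+\kappa_\star/\delta)$.

### 4.1 No critical penalty

**Corollary 10.** *For ridge regression, Theorem 7 holds without Assumption 2. The function $T$ is the frontier for testing $\mathcal N(0,I_2)$ against $\mathcal N(0,\mathrm{diag}(\sigma_+^2,\sigma_-^2))$ with null probability $\pi_0$, where*
$$\sigma_\pm=\tfrac12\Big(\sqrt{\gamma_\star+4(1-h)}\pm\sqrt{\gamma_\star}\Big),\qquad\sigma_-<1<\sigma_+ .$$
*It does not depend on $\beta$ or $\sigma$. For every $q>0$:*

1. *$T(q)>0$ for every $\alpha$, and $\liminf_{\alpha\to\infty}T(q)>0$.*
2. *$\inf_{\alpha>0}T(q)\to1$ as $\omega\to1$. More precisely,*
$$\frac{\gamma}{1-\omega}\exp\Big(-1-\frac{2H_b(\pi_0)}{\gamma\pi_1}\Big)\le\gamma_\star\le\frac\gamma{1-\omega}. \tag{7}$$

The threshold in [15, Proposition 9] is thus specific to the statistic analyzed there. By (7), the effective aspect ratio is within a constant factor of $p/N_{\rm hid}$, and the factor does not depend on the penalty or the coverage.

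### 4.2 An all-or-nothing transition

**Corollary 11.** *Fix $q\in(0,\pi_0)$ and $\eta>0$. For all sufficiently small $\gamma$ and every $\alpha>0$, there is $\omega_c\in(0,1)$ such that $T(q)<\eta$ for $\omega<\omega_c$ and $T(q)>1-\eta$ for $\omega>\omega_c$. Moreover,*
$$\Big|\frac{\gamma\pi_1}{2}\log\frac1{1-\omega_c}-H_b(\pi_0)\Big|<\eta .$$
*In contrast, $T_{\kappa_{\rm alg}}(q)<\eta$ for every $\omega<1$.*

Each parameter acts as a Gaussian channel of capacity $\frac12\log\frac1{1-\omega}$. Membership is exposed once the total capacity exceeds the entropy of $M$.

## 5 Discussion

Theorem 7 turns the membership risk of a whole pool into a scalar calculation. It also shows that an audit which scores records separately underestimates the risk, because the risk depends on how much of the training set the attacker holds.

The results have several limitations. They are asymptotic, and we report no experiments. They require Gaussian covariates and a smooth, strongly convex objective. The attacks use the population law, although the converse also applies to attackers who lack it. We do not determine the frontier at the exceptional coverages where $\mathcal H$ has several maximizers. Corollary 11 gives a gap between Algorithm 1 and the optimum, but we do not prove computational hardness inside it. Finally, noise added to $\hat\beta$ after training hides the residuals and would need a different reduction.

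## A Proofs

### A.1 Two preliminary lemmas

**Lemma 12.** *Let $U=(U_1,\dots,U_N)$ be i.i.d. vectors from a fixed sub-Gaussian law. Let $G$ be an independent standard Gaussian matrix with $O(N)$ rows and columns. Suppose that the law of $\Phi_N(u,G)$ is unchanged by permuting the $u_i$. Suppose also that $\Phi_N$ is uniformly continuous on bounded sets for the norm $(\|u\|_F+\|G\|_{\rm op})/\sqrt N$, with a modulus independent of $N$. Then, for each $\epsilon>0$, there is $c>0$ such that $\mathbb P(|\Phi_N-\mathrm{med}\,\Phi_N|>\epsilon)\le e^{-cN}$ for large $N$.*

*Proof.* Let $\mathcal U$ be the set of $u$ whose empirical law is within $\eta$ of the population law in the Wasserstein distance $W_2$. Quantizing to finitely many values and applying Cramér's bound shows that $\mathcal U^c$ is exponentially unlikely. Any two elements of $\mathcal U$ are within $2\eta\sqrt N$ of each other after a permutation.

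For some $u^0\in\mathcal U$, the set
$$\{G:\|G\|_{\rm op}\le C\sqrt N,\ \Phi_N(u^0,G)\le\mathrm{med}\,\Phi_N\}$$
has probability at least $1/3$. By Gaussian isoperimetry, its Frobenius $\eta\sqrt N$-neighborhood has probability at least $1-e^{-cN}$. For small $\eta$, uniform continuity gives the upper tail bound conditionally on each $u\in\mathcal U$. The lower tail is symmetric. □

**Lemma 13.** *Under Assumption 1, every subsequence has a further subsequence along which Assumption 2 holds. The limits satisfy $\tau,R>0$.*

*Proof.* By strong convexity, $\hat\beta$ and $(r_j)/\sqrt n$ are bounded and Lipschitz on bounded sets for the norm $(\|X\|_{\rm op}+\|y\|+\|x_0\|)/\sqrt n$, where $X$ is the training design.

Adding $o(n)$ independent records changes these vectors by $o_P(1)$, because the new residuals at the old fit have squared norm $o_P(n)$. We may therefore fix the training size and apply Lemma 12 with $U_j=(g_j,y_j)$. It shows that $\hat R$ and the Gram matrix of $e_1,\hat\beta,\nabla\mathcal R(\hat\beta)$ are within $o_P(1)$ of bounded deterministic sequences. Pass to a subsequence on which these converge.

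If $R=0$, then (1) gives $\hat\beta\to0$. Hence $\ell'(0,y)=0$ almost surely, which is excluded.

If $\tau=0$, we may replace $\hat\beta$ by $me_1$ in (1), with error $o_P(n)$. Divide by $n$ and project orthogonally to $e_1$. The left side is deterministic. Given the $(g_j,y_j)$, the right side has law $\mathcal N(0,(R^2+o_P(1))I_{p-1}/n)$. This forces $R=0$.

Thus $\tau>0$. Then $\hat\chi$ is a continuous function of the Gram matrix near its limit, so it converges too. □

### A.2 Proof of Proposition 5

Let $\mathcal A$ be the event that $|I_{\rm tr}|/n$ and $(\hat m,\hat\tau,\hat\chi,\hat R)$ are within $\epsilon_N$ of their limits and that $\sum_{j\in I_{\rm tr}}\|S_j\|^2\le Cn$. If $\epsilon_N\to0$ slowly, then $\mathbb P(\mathcal A)\to1$.

Write $b$ for the value of $\hat\beta$, and put $t_j=x_j^\top b$ and $d_j=\ell''(t_j,y_j)$. The Hessian of the objective is
$$\mathbf H=n\nabla^2\mathcal R(b)+\sum_{j\in I_{\rm tr}}d_jx_jx_j^\top .$$
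Let $\varphi_k$ be the standard Gaussian density on $\mathbb R^k$.

**Step 1: change of variables.** We exchange one Gaussian vector, the *pivot*, for $b$. If $\nu>0$, the pivot is $x_0$, and we put $I=I_{\rm tr}\cup\{0\}$ and $d_0=0$.

If $\nu=0$, discard $x_0$ and put $I=I_{\rm tr}$. For a small constant $c_1$, call a hidden record *regular* if
$$|t_j|<c_1,\qquad 4c_1\sup\ell''<|\ell'(0,y_j)|<1/c_1,$$
and the density in Assumption 1.1 is at most $1/c_1$ at $(g_j,y_j)$. Step 5 shows that a regular record exists with probability tending to one. A union bound costs a factor of at most $n$, so we may work on the event that a given hidden record is regular. Relabel this record $0$ and use it as the pivot.

Fix $M$, the other records and, if $\nu=0$, the label $y_0$. Equation (1) reads
$$r_0x_0=F(b):=n\nabla\mathcal R(b)-\sum_{j\in I\setminus0}r_jx_j .$$
This determines $x_0$ from $b$. For $\nu=0$, the reason is that $t\mapsto-t\ell'(t,y_0)$ is strictly monotone on $|t|<c_1$, so $b^\top F(b)=t_0r_0$ determines $t_0$ and $r_0$.

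In both cases $\mathbf H\,db=(r_0I_p-d_0x_0b^\top)\,dx_0$. The determinant on the right has modulus $|r_0^{p-1}(r_0-t_0d_0)|\ge\frac23|r_0|^p$. The conditional density of $b$ is therefore at most
$$C|r_0|^{-p}\,\varphi_p(F(b)/r_0)\det\mathbf H.$$

For each $b$, express the records in the basis $e_1,\dots,e_p$. Then $r_0,g_0,z_0$ depend only on $b$, $y_0$ and $(S_j)_{j\ne0}$. The last $p-3$ coordinates of (1) say that $\sum_{j\in I}r_jw_j=0$. Let $\mathcal N_r$ be the law of independent standard Gaussian vectors $w_j$, one for each record and the pivot, conditioned on this equation. Given $M$ and $y_0$, the joint law is at most
$$C|r_0|^{-3}\varphi_3(g_0,z_0)\,(2\pi n\hat R^2)^{-(p-3)/2}\det\mathbf H\ \,db\prod_{j\ne0}P_0(dS_j)\ \mathcal N_r(dw). \tag{8}$$

**Step 2: the determinant.** Put $\bar\Delta=\int\det\mathbf H\,d\mathcal N_r$ and $J=\det\mathbf H/\bar\Delta$. The gradient of $\log\det\mathbf H$ in $w$ has squared norm at most
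$$4\sup\ell''\cdot\mathrm{tr}\,\mathbf H^{-1}\le C.$$
Gaussian concentration gives $\int J^2d\mathcal N_r\le C$.

Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial, applied to eigenvalues when its argument is a matrix. For positive semidefinite $B,B'$, with $B$ of size $p'$, and a standard Gaussian matrix $G$, the Cauchy–Binet formula gives
$$\mathbb E\det(B+G^\top B'G)=\sum_kk!\,\mathsf e_k(B')\,\mathsf e_{p'-k}(B).$$
Take $B$ to be the lower block of $n\nabla^2\mathcal R(b)$ of size $p-3$. Take $B'$ to be the compression of $\mathrm{diag}(d_j)$ to the orthogonal complement of $(r_j)_{j\in I}$. Fischer's inequality and eigenvalue interlacing show that, on $\mathcal A$,
$$\bar\Delta\le(Cn)^3\sum_kk!\,\mathsf e_k(d)\,\mathsf e_{p-3-k}(B).$$

Let $k$ index a largest term. Define $\hat V,\hat K>0$ by
$$n\hat V\hat K=k+1,\qquad\hat V\hat R^2=\hat\tau\big(e_2^\top\nabla\mathcal R(b)+\hat K\hat\tau\big). \tag{9}$$
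These equations give a quadratic in $\hat K$ with one positive root, and $\hat V,\hat K\le C$ on $\mathcal A$. Now use the three bounds
$$\mathsf e_k(d)\le\hat V^{-k}\prod_{j\in I}(1+\hat Vd_j),\qquad\mathsf e_{p-3-k}(B)\le\frac{\det(B+n\hat KI)}{(n\hat K)^{k}},\qquad\frac{k!}{(k+1)^k}\le Cne^{-(k+1)}.$$
They yield
$$\bar\Delta\le n^Ce^{-n\hat V\hat K}\det\big(n\nabla^2\mathcal R(b)+n\hat KI_p\big)\prod_{j\in I}(1+\hat Vd_j). \tag{10}$$

**Step 3: factorization.** For $K\ge0$, $u\in\mathbb R$ and $R'>0$, define
$$\varpi_{K,u,R'}(b)=\frac{\det(n\nabla^2\mathcal R(b)+nKI_p)}{(2\pi nR'^2)^{p/2}}\exp\Big(-\frac{n\|\nabla\mathcal R(b)+Kb-ue_1\|^2}{2R'^2}\Big).$$
This is a probability density, because $b\mapsto\nabla\mathcal R(b)+Kb$ is a diffeomorphism.

Put $\hat\mu=(\hat V/\hat\tau,\hat\chi/\hat R^2)$ and $\hat u=e_1^\top(\nabla\mathcal R(b)+\hat Kb)$. By (9), the exponent of $\varpi_{\hat K,\hat u,\hat R}(b)$ equals $-n\hat R^2\|\hat\mu\|^2/2$. By (1) and (9),
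$$\sum_{j\in I}\big(r_j\hat\mu^\top z_j-\tfrac12r_j^2\|\hat\mu\|^2\big)=\tfrac n2\hat R^2\|\hat\mu\|^2-n\hat V\hat K .$$
Let $\hat L_j=(1+\hat Vd_j)\exp(r_j\hat\mu^\top z_j-\frac12r_j^2\|\hat\mu\|^2)$. Then (10) becomes
$$(2\pi n\hat R^2)^{-p/2}\bar\Delta\le n^C\varpi_{\hat K,\hat u,\hat R}(b)\prod_{j\in I}\hat L_j .$$

We simplify this bound on $\mathcal A$ in three ways.

- Completing the square gives $\varphi_3(g_0,z_0)\hat L_0\le C$.
- Rounding $(\hat K,\hat u,\hat R)$ to a grid of mesh $1/N$ changes $\log\varpi$ by $O(1)$. Let $\varpi_N$ be the average of the $O(N^3)$ grid densities. Then $\varpi_{\hat K,\hat u,\hat R}(b)\le n^C\varpi_N(b)$.
- For bounded $V'\ge0$, Assumption 1 gives $\sum_{j\in I\setminus0}|\log\hat L_j-\log L_{V'}(S_j)|\le Cn(\epsilon_N+|\hat V-V'|)$.

Consequently, on $\mathcal A$, the measure (8) is at most
$$e^{o(N)+Cn|\hat V-V'|}\ \varpi_N(b)\,db\prod_{j\in I\setminus0}L_{V'}(S_j)\prod_{j\ne0}P_0(dS_j)\ J\,\mathcal N_r(dw). \tag{11}$$

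**Step 4: conclusion.** Under $L_{V'}P_0$, the residual solves $r=-\ell'(mg+\tau Z+V'r,y)$ with $Z$ standard normal. Hence $\partial r/\partial V'=-\ell''r/(1+V'\ell'')$. It follows that $\int r^2L_{V'}dP_0$ is continuous and strictly decreasing in $V'$, and that $S$ is uniformly sub-Gaussian for bounded $V'$.

On $\mathcal A$, the average of $r(S_j)^2$ over $I\setminus0$ is $R^2-\nu^2+o(1)$. Apply (11) on each of $O(N)$ events $\{|\hat V-V'|\le1/N\}$, together with Cramér's bound. This gives
$$\int r^2L_{\hat V}\,dP_0\to R^2-\nu^2\quad\text{in probability}.$$
So (3) has a unique solution $V$, and $\hat V\to V$ in probability.

We may now use (11) with $V'=V$ and prefactor $e^{o(N)}$. By Cramér's bound, averages of functions of $S_j$ with at most quadratic growth converge to their $P_1$-means. This holds over the members, and over the hidden records when $\omega<1$. In particular, $\|v\|^2/N\to\rho$.

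Under $\mathcal N_r$, the rows of $\sqrt NA$ are i.i.d. $\mathcal N(0,I-\tilde v\tilde v^\top/N)$, where $\tilde v_i=M_ir_i\sqrt{N/n}/\hat R$. This is (4) with $(v,s^2)$ replaced by $(\tilde v,1-\|\tilde v\|^2/N)$. The log-likelihood ratio of $k$ rows from (4) against standard Gaussian rows is
$$\mathcal L(v)=\frac k2\log\Big(1+\frac{\|v\|^2}{Ns^2}\Big)-\frac{\|Av\|^2}{2s^2}. \tag{12}$$
With probability tending to one, $\|\tilde v-v\|=o(\sqrt N)$, $\|v\|^2/N=\rho+o(1)$ and $\|A\|_{\rm op}\le C$. On this event the two versions of (12) differ by $o(N)$, since $s>0$.

Apply Cauchy–Schwarz to (11) to remove $J$, and integrate out the hidden records. For every event $\mathcal E$ determined by $(M,D)$, we obtain
$$\mathbb P(\mathcal E)\le o(1)+e^{o(N)}\,\mathbb P_\circ(\mathcal E)^{1/2}.$$

**Step 5: a regular record exists when $\nu=0$.** Replace $\nu=0$ by $1/N$. This moves $\hat\beta$ by $O_P(1/N)$ and leaves the limits in Assumption 2 unchanged. Steps 1–4 apply with the perturbation as pivot, since $|r_0|^{-3}$ is polynomial in $N$. The hidden summaries therefore obey the law of large numbers for $P_1$.

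The law $P_1$ is equivalent to $P_0$. So, for small $c_1$, a positive fraction of the hidden records is regular, even with the stronger requirement $|t_j|<c_1/2$. Removing the perturbation changes all predictions by $o_P(1)$, so these records remain regular. □

### A.3 Entropy of the reference model

The next lemma uses only two properties of the one-record law. The variables $a$ and $|\Lambda|^{1/2}$ are sub-Gaussian, where $\Lambda$ is the log-odds of $\mathsf M$ given $S$, and $\mathbb E[\mathsf Ma^2]=\rho<1$. Let $\mathcal H_t$ be $\mathcal H$ with $\delta$ replaced by $t$.

**Lemma 14.** *In the reference model with $k$ rows, where $k/N\to t>0$, the event*
$$\big|{-N^{-1}}\log\mathbb P_\circ(M\mid D)-\max\mathcal H_t\big|>\eta$$
*is rare for every $\eta>0$.*

*Proof.* Let $A_0$ have i.i.d. $\mathcal N(0,1/N)$ entries, and let $\zeta\sim\mathcal N(0,I_k)$ be independent. Gaussian regression shows that (4) is realized by
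$$A=A_0-\frac{(A_0v+s\zeta)v^\top}{Ns^2+\|v\|^2}. \tag{13}$$
Add the observation $Y_h=hv+W_h$, where $W$ is a Brownian motion in $\mathbb R^N$. In this proof $h\ge0$ denotes its time parameter. With $v'_i=M_i'a_i$, define
$$\mathcal Z(t,h)=\sum_{M'\in\{0,1\}^N}\prod_i\mathbb P_\circ(M_i'\mid S_i)\,\exp\Big(\mathcal L(v')+Y_h^\top v'-\frac h2\|v'\|^2\Big),$$
and $F_N=N^{-1}\mathbb E\log\mathcal Z$. When $t$ varies, we use $\lfloor tN\rfloor$ rows.

Lemma 12 applies to $N^{-1}\log\mathcal Z$, with
$$U_i=(v_i,\ a_i,\ \mathrm{sgn}(\Lambda_i)|\Lambda_i|^{1/2},\ Y_{h,i}),\qquad G=[\sqrt NA_0,\zeta].$$
Its moments are bounded, so it concentrates around $F_N$ exponentially and in $L^1$.

**Step 1: overlap concentration.** Let $\bar v_h$ and $C_h$ be the posterior mean and covariance of $v$. Put $\mathsf q_h=\|\bar v_h\|^2/N$ and $Q_N(t,h)=\mathbb E\mathsf q_h\in[0,\rho]$. Let $\widetilde W_h=Y_h-\int_0^h\bar v_{h'}\,dh'$ be the innovation Brownian motion. Itô's formula gives
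$$d\log\mathcal Z=\tfrac12\|\bar v_h\|^2dh+\bar v_h^\top d\widetilde W,\qquad d\bar v_h=C_h\,d\widetilde W .$$
Hence $\partial_hF_N=Q_N/2$ and $\partial_hQ_N=\mathbb E\|C_h\|_F^2/N$.

By the first Itô identity and the concentration of $\log\mathcal Z$, the average of $\mathsf q$ over $[h,h+\eta]$ is within $o(1)$ of its mean in $L^1$. Since $\bar v$ is a martingale, for $h'>h$ we have
$$\mathbb E|\mathsf q_{h'}-\mathsf q_h|\le2\big(Q_N(t,h')-Q_N(t,h)\big)^{1/2}.$$
Therefore
$$\mathbb E|\mathsf q_h-Q_N(t,h)|\le4\big(Q_N(t,h+\eta)-Q_N(t,h)\big)^{1/2}+o(1).$$
The integral of the right side over $h\in[0,K]$ is at most $4\sqrt{K\eta}+o(1)$.

For independent posterior samples $v^1,v^2$, the overlap $v^{1\top}v^2/N$ has conditional mean $\mathsf q_h$. Its conditional variance is $(\|C_h\|_F^2+2\bar v_h^\top C_h\bar v_h)/N^2$. Since $\int_0^K\mathbb E\|C_h\|_F^2\,dh\le N$, letting $\eta\to0$ gives, for every $t$ and $K$,
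$$\int_0^K\mathbb E\big|v^{1\top}v^2/N-Q_N(t,h)\big|\,dh\to0. \tag{14}$$

**Step 2: adding a row.** Let $w\sim\mathcal N(0,I_N)$ be independent, and let $\Xi$ be the posterior average over $v'$ of
$$\Big(1+\frac{\|v'\|^2}{Ns^2}\Big)^{1/2}\exp\Big(-\frac{(w^\top v')^2}{2Ns^2}\Big).$$
As a function of $w$, $\Xi$ is the predictive density of a new row relative to the standard Gaussian. It is also the factor by which that row multiplies $\mathcal Z$. A new row therefore increases $NF_N$ by $\Delta_N=\mathbb E[\Xi\log\Xi]\in[0,C]$.

Each moment of $\Xi$ is the expectation of a continuous function, of polynomial growth, of the normalized Gram matrix of finitely many posterior samples. The diagonal entries tend to $\rho$, since each sample has the same law as $v$.

Suppose that the overlaps tend in probability to a constant $Q$. Then all moments of $\Xi$ converge to those of the bounded variable
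$$\mathbb E_{Z'}\Big[\frac1s\exp\Big(-\frac{(\sqrt QZ+\sqrt{\rho-Q}Z')^2}{2s^2}\Big)\Big]=\frac1{\sqrt{1-Q}}\exp\Big(-\frac{QZ^2}{2(1-Q)}\Big),$$
where $Z,Z'$ are independent standard normals. This is the likelihood ratio of $\mathcal N(0,1-Q)$ to $\mathcal N(0,1)$. Hence
$$\Delta_N\to\Psi(Q):=\tfrac12\big(-\log(1-Q)-Q\big).$$
By (14) and a subsequence argument, $\Delta_N-\Psi(Q_N)\to0$ locally in $L^1(dt\,dh)$.

Any subsequential limit $f$ of $F_N$ is Lipschitz and convex in $h$. Convexity gives $Q_N\to2\partial_hf$ almost everywhere. Thus
$$\partial_tf=\Psi(2\partial_hf)\ \text{ a.e.},\qquad f(0,h)=\psi(h):=\frac{\rho h}2-H(\mathsf M\mid S)+H(\mathsf M\mid S,\xi_h).$$

**Step 3: solving the equation.** Let $\Psi^*(u)=\frac12(u-\log(1+u))$, which is convex. Then $\Psi(Q)=\max_{u\ge0}\{uQ/2-\Psi^*(u)\}$, with the maximum at $u=Q/(1-Q)$. We claim that
$$f(t,0)=\max_{\kappa\ge0}\{\psi(\kappa)-t\Psi^*(\kappa/t)\}. \tag{15}$$
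Let $f_\epsilon$ be a one-sided mollification of $f$ on $[0,\infty)^2$, and put $Q_\epsilon=2\partial_hf_\epsilon\in[0,\rho]$.

For each $u\ge0$, the linear inequality $\partial_tf-u\,\partial_hf\ge-\Psi^*(u)$ passes to $f_\epsilon$. Integrating it along the segment from $(0,ut)$ to $(t,0)$ proves the lower bound in (15).

For the upper bound, put $u_\epsilon=Q_\epsilon/(1-Q_\epsilon)$. Solve $\dot h=-u_\epsilon(t',h)$ backward from $h(t)=h_0$, and let $\kappa=h(0)-h_0$. The chain rule and Jensen's inequality give
$$f_\epsilon(t,h_0)\le f_\epsilon(0,h_0+\kappa)-t\Psi^*(\kappa/t)+\int_0^t\big|\partial_tf_\epsilon-\Psi(Q_\epsilon)\big|(t',h(t'))\,dt'.$$
Since $u_\epsilon$ is nondecreasing in $h$, we have $\partial h(t')/\partial h_0\ge1$. The integral of the last term over $h_0\in[0,\eta]$ is therefore bounded by a local $L^1$ norm of $\partial_tf_\epsilon-\Psi(Q_\epsilon)$. That norm tends to zero with $\epsilon$. Average over $h_0$, let $\epsilon\to0$, and then let $\eta\to0$. This proves (15).

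**Step 4: the entropy.** Bayes' rule gives
$$-\log\mathbb P_\circ(M\mid D)=-\sum_i\log\mathbb P_\circ(M_i\mid S_i)-\mathcal L(v)+\log\mathcal Z(t,0).$$
Given $v$, the entries of $Av$ are independent centered Gaussians with variance $s^2\|v\|^2/(Ns^2+\|v\|^2)$. By Cramér's bound, the first two terms, divided by $N$, concentrate exponentially at $H(\mathsf M\mid S)-t\Psi(\rho)$. Direct substitution shows that
$$H(\mathsf M\mid S)-t\Psi(\rho)+\psi(\kappa)-t\Psi^*(\kappa/t)=\mathcal H_t(\kappa).\qquad\square$$

### A.4 Proof of Theorem 7

For $t<\delta$, let $D_t$ keep only the first $\lfloor tN\rfloor$ rows of $A$, and let $D_\delta=D$.

Fix $u\in(0,1)$. For each record, independently with probability $\epsilon$, reveal a bit with law $\mathrm{Bernoulli}((1+uM_i)/2)$. Call these observations $O^\epsilon$. Under the true law, put
$$\theta^{t,\epsilon}=\mathbb E[M\mid D_t,O^\epsilon].$$
When $M_i$ has prior mean $x$, the information in its bit is
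$$\phi(x)=H_b\big(\tfrac{1+ux}2\big)-(1-x)\log2-xH_b\big(\tfrac{1+u}2\big).$$
This function is Lipschitz, and $\phi''\le-u^2$. Write $\bar\phi(t,\epsilon)=N^{-1}\sum_i\phi(\theta_i^{t,\epsilon})$.

**Step 1: entropy under the true law.** Proposition 5 remains valid after appending $O^\epsilon$. Indeed, by Markov's inequality, the conditional probability of a rare event given $(M,D)$ is exponentially small outside a rare event.

Lemma 14 applies with the bit included in $S$. Its limit is then
$$\mathsf h(t,\epsilon)=\max_\kappa\{\mathcal H_t(\kappa)-\epsilon\,\mathbb E\phi(\theta_\kappa)\}.$$
Consider the ratio $\mathbb P(M\mid D_t,O^\epsilon)/\mathbb P_\circ(M\mid D_t,O^\epsilon)$. By Markov's inequality, it exceeds $e^{\eta N}$ only on a rare event. It is below $e^{-\eta N}$ with true probability at most $e^{-\eta N}$. Therefore
$$-N^{-1}\log\mathbb P(M\mid D_t,O^\epsilon)\to\mathsf h(t,\epsilon)$$
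in probability. The convergence also holds in $L^1$, because $M$ takes only $2^N$ values. The case $t=\delta$, $\epsilon=0$ is the entropy formula.

Given the value of $D_t$, the derivative in $\epsilon$ of the information between $M$ and $O^\epsilon$ is a sum over $i$. By the chain rule, its $i$th term is the information in bit $i$ given the other revealed bits. Bit $i$ is unrevealed with probability $1-\epsilon$, so
$$\int_0^\epsilon\mathbb E[\bar\phi(t,\epsilon')\mid D_t]\,d\epsilon'=\mathsf h(t,0)-\mathsf h(t,\epsilon)+O(\epsilon^2)+o_{L^1}(1). \tag{16}$$
By the envelope theorem,
$$\mathsf h(t,0)-\mathsf h(t,\epsilon)=\epsilon\,\mathbb E\phi(\theta_{\kappa_+(t)})+o(\epsilon), \tag{17}$$
where $\kappa_+(t)$ is the largest maximizer of $\mathcal H_t$.

**Step 2: stability for almost every $t$.** Let $\mathrm{mse}_N(t,\epsilon)=N^{-1}\mathbb E\|M-\theta^{t,\epsilon}\|^2$. It suffices to prove the theorem along a further subsequence of any given subsequence. By Helly's theorem, we may therefore assume that $\mathrm{mse}_N(t,0)$ converges to a nonincreasing function $\mathrm{mse}(t)$.

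Call $t$ *stable* if, for every $u$,
$$\lim_{\epsilon\to0}\limsup_NN^{-1}\mathbb E\|\theta^{t,\epsilon}-\theta^{t,0}\|^2=0 .$$
We show that every continuity point $t\in(0,\delta)$ of $\mathrm{mse}$ is stable. The idea is to try every possible value of $O^\epsilon$ and use a few unused rows to select the best one.

Fix $t'\in(t,\delta)$ and $\eta>0$. Choose $\eta_1>0$ with $\mathbb P(|a|\le\eta_1)<\eta/4$. For a $D_t$-measurable $f\in[0,1]^N$, put $\tilde f_i=f_i\,\mathbb I(|a_i|>\eta_1)/a_i$. Then $\tilde f^\top v\ge0$. Outside a single rare event, $|\tilde f^\top v-f^\top M|\le\eta N/2$ for all $f$.

Under $\mathbb P_\circ$, given $(M,D_t)$, consider the entries of $A\tilde f$ in the rows between $tN$ and $t'N$. They are i.i.d. centered Gaussians with variance
$$\frac{\|\tilde f\|^2}N-\frac{(\tilde f^\top v/N)^2}{s^2+\|v\|^2/N}\le\eta_1^{-2}.$$
The denominator concentrates exponentially at $1$. The sample variance of these entries thus estimates $f^\top M/N$. By a chi-square bound and a union bound, there is $c>0$ such that, outside a rare event, the error is at most $\eta$ simultaneously over any given $D_t$-measurable list of $e^{cN}$ vectors.

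Apply this to the vectors $\mathbb E[M\mid D_t,O^\epsilon=o]$, where $o$ ranges over the outcomes with at most $2\epsilon N$ revealed bits. For small $\epsilon$ there are at most $e^{cN}$ of them, and they include $\theta^{t,\epsilon}$ with probability tending to one.

Select the vector that minimizes the estimate of $\|f\|^2-2f^\top M$. This selection uses only $D_{t'}$, so Proposition 5 gives
$$\mathrm{mse}_N(t',0)\le\mathrm{mse}_N(t,\epsilon)+4\eta+o(1).$$
Since $N^{-1}\mathbb E\|\theta^{t,\epsilon}-\theta^{t,0}\|^2=\mathrm{mse}_N(t,0)-\mathrm{mse}_N(t,\epsilon)$, letting $\eta\to0$ and $t'\downarrow t$ proves stability.

**Step 3: the empirical law at a stable $t$.** Divide (16) by $\epsilon$, and use stability and (17). For every $u$, this gives
$$\bar\phi(t,0)\to\mathbb E\phi(\theta_{\kappa_+(t)})\quad\text{in }L^1.$$
Also $N^{-1}\sum_i\theta_i^{t,0}\to\pi_1$. Now
$$H_b\big(\tfrac{1+ux}2\big)=\log2-\sum_{k\ge1}\frac{(ux)^{2k}}{2k(2k-1)} .$$
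The integrals of these functions determine all even moments, and hence determine a law on $[0,1]$. So the empirical law of $\theta^{t,0}$ converges in probability to that of $\theta_{\kappa_+(t)}$.

**Step 4: $\delta$ is stable.** Let stable points $t$ increase to $\delta$. Uniqueness of $\kappa_\star$ gives $\kappa_+(t)\to\kappa_\star$. Step 3 and Jensen's inequality yield
$$\limsup_N\mathbb E\bar\phi(\delta,0)\le\mathbb E\phi(\theta_{\kappa_\star}).$$
On the other hand, $\mathbb E\bar\phi(\delta,\epsilon)$ is nonincreasing in $\epsilon$. Equation (16), at $\epsilon$ and $2\epsilon$, therefore gives
$$\liminf_N\mathbb E\bar\phi(\delta,\epsilon)\ge\frac{\mathsf h(\delta,\epsilon)-\mathsf h(\delta,2\epsilon)}\epsilon-O(\epsilon).$$
By (17), the right side tends to $\mathbb E\phi(\theta_{\kappa_\star})$ as $\epsilon\to0$. Strong concavity gives
$$\mathbb E\bar\phi(\delta,0)-\mathbb E\bar\phi(\delta,\epsilon)\ge\frac{u^2}{2N}\,\mathbb E\|\theta^{\delta,\epsilon}-\theta^{\delta,0}\|^2 .$$
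Hence $\delta$ is stable, and Step 3 proves part 1.

**Step 5: the frontier.** Fix an attack, include its random seed in $D$, and let $Y=\widehat M^\top M/N$. For fixed $\epsilon$, the revealed bits give an unbiased estimate of $Y$ with variance $O(1/N)$. Hence $Y-\mathbb E[Y\mid D,O^\epsilon]\to0$ in $L^2$. By stability, $Y-\mathbb E[Y\mid D]\to0$ as well. Equivalently,
$$\frac1N\sum_i\widehat M_i(1-M_i)=\frac1N\sum_i\widehat M_i\,\mathrm{lfdr}_i+o_P(1). \tag{18}$$

Let $x=N^{-1}\sum_i\widehat M_i$, and let $G(x)$ be the mean of $1-\theta_{\kappa_\star}$ over its lowest $x$-fraction. By part 1, the right side of (18) is at least $xG(x)-o_P(1)$. Thus
$$\mathrm{TPP}\le x(1-G(x))/\pi_1+o_P(1)=T(G(x))+o_P(1).$$
On $\{x\ge\eta\}$ we also have $\mathrm{FDP}\ge G(x)-o_P(1)$. On $\{x<\eta\}$ we have $\mathrm{TPP}\le\eta/\pi_1+o_P(1)$. Since $T$ is continuous and nondecreasing, part 2 follows.

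For the step-up rule, $\mathbb E[\mathrm{FDP}\mid D]\le q$ by construction. Part 1 gives $x\to G^{-1}(q)$, and (18) then gives part 3.

The upper bound in part 4 follows from part 2 and Jensen's inequality. For the lower bound, randomize between two levels in $[0,\pi_0]$ with mean $q$. Use the step-up rule at an interior level, declare no record at level $0$, and declare every record at level $\pi_0$. □

### A.5 Proof of Proposition 8

The I-MMSE identity [14] states that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean-square error. Applied conditionally on $S$, it gives
$$\partial_\kappa H(\mathsf M\mid S,\xi_\kappa)=-\tfrac12\big(\rho-Q(\kappa)\big).$$
This proves (5). The bounds on $\kappa_\star$ follow from $0<Q<\rho$.

Put $k=\kappa/\delta$. Neither $\sqrt\kappa\,a=\sqrt{\gamma k}\,r/R$ nor $\delta\rho$ depends on $\omega$. Up to a term free of $k$,
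$$\mathcal H=\Theta(k)-\frac{\gamma\pi_1}{2\omega}\big(k-\log(1+k)\big),$$
where $\Theta$ does not depend on $\omega$. The function $k-\log(1+k)$ is strictly increasing. Adding the optimality inequalities at $\omega<\omega'$ shows that every maximizer at $\omega$ is at most every maximizer at $\omega'$. The intervals spanned by the maximizers thus have disjoint interiors, and only countably many are nondegenerate.

Finally, the Itô identity in Appendix A.3, for a single record, gives
$$Q'(\kappa)=\mathbb E[a^4\theta_\kappa^2(1-\theta_\kappa)^2]\le\tfrac4{27}\mathbb E[\mathsf Ma^4]=\frac{4\gamma\omega\,\mathbb E_1r^4}{27\,\delta R^4}.$$
On $[0,\delta\rho/(1-\rho)]$, the derivative of $\kappa/(\delta+\kappa)$ is at least $(1-\rho)^2/\delta$. Under (6), $\mathcal H$ is therefore strictly concave on this interval, which contains all its stationary points. □

### A.6 Proof of Theorem 9

Work first under $\mathbb P_\circ$, with the representation (13). Consider the auxiliary recursion
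$$f^k=Q_kv-\hat v^k,\qquad b^k=A_0f^k+o_kw^{k-1},\qquad w^k=b^k+Q_ks\zeta,\qquad h^{k+1}=A_0^\top w^k-\delta f^k .$$
Here $\hat v^{k+1}$ is computed as in Algorithm 1 from $u^{k+1}=h^{k+1}+\delta Q_kv$.

We use state evolution [7, Theorem 1 and Corollary 2]. It applies to recursions of this form with an i.i.d. Gaussian matrix and uniformly Lipschitz updates. The normalized Gaussian second moments of the updates must converge, the limiting variances must be positive, and the memory coefficients must match the normalized expected divergences in the limit. Its conclusion is that uniformly pseudo-Lipschitz functions of finitely many iterates are within $o_P(1)$ of their means under the corresponding centered Gaussian laws.

These hypotheses hold almost surely given $(M,S,\zeta)$, by the truncation, the strong law and the following induction. Suppose that $\hat v^k$ is asymptotically the conditional expectation of $v$ used to define $Q_k$. Then, per coordinate, $\mathbb E(\hat v^k)^2=\mathbb E\hat v^kv=Q_k$. So $b^k$ has limiting variance $Q_k-(2-\rho)Q_k^2>0$, and $h^{k+1}$ has limiting variance
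$$\delta\big(Q_k-(2-\rho)Q_k^2+s^2Q_k^2\big)=\delta Q_k(1-Q_k).$$
Thus $u^{k+1}$ is asymptotically a rescaled copy of $\xi_{\kappa_{k+1}}$. The update $\theta^{k+1}$ is the corresponding posterior, and $o_{k+1}$ is the expected derivative of $\hat v^{k+1}$. This closes the induction.

Put $\bar y=A_0v+s\zeta$. State evolution also gives $v^\top\hat v^k/N\to Q_k$ and
$$\frac{\bar y^\top w^k}N=\frac{v^\top(h^{k+1}+\delta f^k)+s\zeta^\top w^k}N\to\delta Q_k(\rho-1)+\delta Q_ks^2=0 .$$
By (13), $\|A-A_0+\bar yv^\top/N\|_{\rm op}\to0$. The auxiliary iterates therefore satisfy the recursion of Algorithm 1 up to errors $o_P(\sqrt N)$. By the Lipschitz property, the two sequences differ by $o_P(\sqrt N)$. Hence, under $\mathbb P_\circ$, the empirical law of $(M_i,\theta_i^K)$ converges to that of $(\mathsf M,\theta_{\kappa_K})$.

To transfer this to the true law, apply Lemma 12 to averages of Lipschitz functions of $(M_i,\theta_i^K)$, with
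$$U_i=\big(M_i,\ v_i,\ a_i,\ a_i\mathbb I(|a_i|\le B),\ a_i\theta_i^0\mathbb I(|a_i|>B),\ \mathrm{sgn}(\Lambda_i)|\Lambda_i|^{1/2}\big).$$
Uniform continuity follows from $|\mathrm{sig}(x)-\mathrm{sig}(x')|^2\le|x-x'|$ and Cauchy–Schwarz. Deviations are therefore rare, and Proposition 5 gives the same convergence under the true law. The limits of the FDP and TPP follow because $\theta_{\kappa_K}$ has a positive density.

As $B\to\infty$, the scalar recursion becomes $\kappa\mapsto\delta Q(\kappa)/(1-Q(\kappa))$. This map is continuous, bounded and increasing. Its iterates from $0$ increase to its smallest fixed point, which is $\kappa_{\rm alg}$ by (5). □

### A.7 Proofs of Corollaries 10 and 11

*Proof of Corollary 10.* By Lemma 13, we may work along a subsequence on which Assumption 2 holds. The answer will not depend on the subsequence. Here $\chi=0$.

By the Marchenko–Pastur law, the leverage $h_j$ of a training record converges to $h$; see [15, Lemma 10]. Let $\hat\beta_{-j}$ be the fit without record $j$. The leave-one-out identity is
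$$r_j=(1-h_j)(y_j-x_j^\top\hat\beta_{-j}).$$
With exchangeability and bounded fourth moments, it gives $R^2=(1-h)^2\mathbb E_0r^2$.

Under $P_1$ we have $r=(y-mg-\tau Z)/(1+V)$ and $z_1=Z+Vr/\tau$. Equation (3) therefore gives $V=h/(1-h)$. The $e_2$-coordinate of (1) and the law of large numbers in Appendix A.2 give
$$\alpha\tau=\mathbb E_1[rz_1]=-\frac\tau{1+V}+\frac{VR^2}\tau,\qquad\text{so}\qquad\frac{V^2R^2}{\tau^2}=\alpha V+h=\gamma .$$

For $k=\kappa/\delta$, put
$$\tilde\gamma=\gamma(1+k),\qquad X_1=\sqrt{\tilde\gamma}\,r/R,\qquad X_2=\frac{z_1+\sqrt k\,\xi_\kappa}{\sqrt{1+k}}.$$
The log-likelihood ratio of $(S,\xi_\kappa)$ is
$$-\log(1-h)+X_1X_2-X_1^2/2. \tag{19}$$
So $(X_1,X_2)$ is sufficient, and it is centered Gaussian under both hypotheses. Diagonalize its two covariances simultaneously, to $I_2$ and $\mathrm{diag}(\sigma_+^2,\sigma_-^2)$.

The constant in (19) gives $\sigma_+\sigma_-=1-h$. For a member, $\mathbb EX_1^2=\tilde\gamma$ and $\mathbb EX_1X_2=\tilde\gamma-h$. Equating the mean of (19) with the Gaussian Kullback–Leibler divergence gives $\sigma_+^2+\sigma_-^2=2+\tilde\gamma-2h$. These two identities yield the formula for $\sigma_\pm$. They also give
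$$(1-\sigma_+^2)(1-\sigma_-^2)=h^2-\tilde\gamma<0,$$
so $\sigma_-<1<\sigma_+$. The experiment and $\mathcal H$ depend only on $(\gamma,h,\omega,\pi_0)$.

Since $\sigma_+>1$, thresholding the modulus of the first coordinate has positive power at every FDR level. As $\alpha\to\infty$, we have $h\to0$ and
$$\liminf\sigma_+\ge\tfrac12\big(\sqrt{\gamma+4}+\sqrt\gamma\big)>1.$$
This proves part 1.

The upper bound in (7) is in Proposition 8. For the lower bound, evaluating $\mathcal H$ at $x=1$ shows that $\max\mathcal H\ge0$. Hence $x_\star=(1-\omega)\gamma_\star/\gamma$ satisfies
$$x_\star-1-\log x_\star\le\frac{2H_b(\pi_0)}\delta\le\frac{2H_b(\pi_0)}{\gamma\pi_1}.$$
This gives (7). Part 2 follows because $\sigma_+\ge\sqrt{\gamma_\star}$. □

*Proof of Corollary 11.* Fix a large constant $\Gamma$ and take $\gamma\le1/2$, so that $h\le1/2$. For a member, $r/R$ is standard normal. When $\tilde\gamma\le\Gamma$, the second moment of (19) for a member is bounded in terms of $\Gamma$. There is therefore $c_\Gamma>0$, independent of $\gamma,\alpha,\omega$, such that
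$$Q(\kappa)=\omega\,\mathbb E[(r/R)^2\theta_\kappa\mid\mathsf M=1]\le1-c_\Gamma\qquad\text{whenever }\tilde\gamma\le\Gamma .$$
By (5),
$$2\mathcal H'=Q-1+\gamma/\tilde\gamma<0\qquad\text{for }\gamma/c_\Gamma<\tilde\gamma\le\Gamma.$$

Take $\gamma<c_\Gamma\Gamma$. Every stationary point is then either *low*, with $\tilde\gamma\le\gamma/c_\Gamma$, or *high*, with $\tilde\gamma>\Gamma$. The smallest stationary point is low.

Maximizers are nondecreasing in $\omega$. By (7), they are low for small $\omega$ and high for $\omega$ near one. So they switch at some $\omega_c\in(0,1)$. By continuity, both a low and a high maximizer exist at $\omega_c$.

At a high point, $\sigma_+\ge\sqrt\Gamma$. Thus $T_\kappa(q)\to1$ and $H(\mathsf M\mid S,\xi_\kappa)\to0$ as $\Gamma\to\infty$. At a low point, $\sigma_\pm\to1$ as $\gamma\to0$ with $\Gamma$ fixed. Thus $T_\kappa(q)\to0$ and $H(\mathsf M\mid S,\xi_\kappa)\to H_b(\pi_0)$. All these limits are uniform in $\alpha$ and $\omega$. This proves the statements about power.

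Finally, (7) gives $1-\omega_c\le\gamma/\Gamma$, so $\delta=\gamma\pi_1(1+o(1))$ at $\omega_c$ as $\gamma\to0$. At the high maximizer, $\mathcal H$ lies between $0$ and a quantity that vanishes as $\Gamma\to\infty$. At the low maximizer,
$$\mathcal H=H_b(\pi_0)-\frac\delta2\log\frac1{1-\omega_c}+o(1)\qquad\text{as }\gamma\to0.$$
The two values are equal. Choosing $\Gamma$ large and then $\gamma$ small completes the proof. □
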